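# The viscosity threshold for uniqueness in traffic games and its collapse under Probit choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much noise is needed to make the equilibrium of an $N$-driver traffic game unique. Drivers may differ in their noise levels and route values, and their choice errors are i.i.d. with a positive, bounded, continuous density. For two parallel routes we determine the threshold up to a universal factor. It is bounded away from zero, uniformly in $N$, exactly when the difference of two errors has a bounded hazard rate. For Probit choice on parallel links the threshold has order $1/\sqrt{\ln N}$. At arbitrarily high Probit noise, large enough games can have arbitrarily many stable equilibria, each reached with positive probability by payoff-based learning. For Logit choice we find the exact threshold on every acyclic network. On parallel links it is twice the general bound of Cominetti, Melo and Sorin.

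*Keywords:* Congestion games; Quantal response equilibrium; Learning; Probit; Sums of Bernoulli variables

## 1. Introduction

Random errors in route choice are usually expected to make traffic predictable. With a continuum of drivers and separable increasing costs, the flows of a stochastic user equilibrium are unique under Logit and Probit choice alike (Daganzo and Sheffi, 1977; Sheffi and Powell, 1982). Bhattacharya and Makiranta (2026) give a recent uniqueness theorem of this kind that needs no distributional restriction. With finitely many drivers, as in Rosenthal (1973), there can be many pure equilibria. The quantal response equilibrium (McKelvey and Palfrey, 1995) can then be guaranteed to be unique only when there is enough noise.

Cominetti, Melo and Sorin (2010), henceforth CMS, obtained these equilibria as the rest points of a payoff-based learning process. They measured the noise through a viscosity parameter $\beta\delta$, where $\beta$ is the largest Logit parameter and $\delta$ is the largest delay caused by one more driver. On parallel links they proved uniqueness for $\beta\delta<1$ (Proposition 12), and for $\beta\delta<2$ when costs are affine or drivers are identical (Proposition 13 and Theorem 15). These conditions do not involve the number $N$ of drivers.

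To our knowledge, the condition for general costs and heterogeneous drivers has not been improved. Dumett and Cominetti (2018) solved the case of two drivers and two routes. Melo (2022) gave uniqueness criteria that compare the strength of interactions with the curvature of the perturbation, and Wang (2026) found a sharp spectral criterion for Logit systems with affine payoffs. For nonlinear congestion costs, however, the relevant eigenvalue of the interaction matrix can be of order $N\delta$. The convexity estimate of Michou et al. (2026) accordingly grows with $N$.

We determine how far the result of CMS can be pushed in three directions: the choice rule, the constant, and the network.

The main finding is negative: independence of $N$ does not survive a change from Logit to Probit. Let $G$ be the distribution function of the difference of two errors, and $g$ its density. For two routes, allowing user specific route values, we show that the critical value of $\beta\delta$ lies between $1/(4\eta_N)$ and $12/\eta_N$, where
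$$\eta_N=\sup_z\; g(z)\min\Big\{N,\frac1{G(z)(1-G(z))}\Big\}.$$
This holds for every positive, bounded, continuous error density. For Probit on parallel links the threshold has order $1/\sqrt{\ln N}$, and for any $\beta\delta\in(0,1]$ there are games with arbitrarily many stable rest points. If many routes are allowed, the Probit examples need no user specific values, and the drivers differ only by an arbitrarily small change in their noise levels. In our two-route examples the competing equilibria have the same mean loads and different load variances, so a model of mean flows cannot tell them apart.

For Logit the answer is exact. On an acyclic network, uniqueness holds for all populations and all nondecreasing costs with increments at most $\delta$ if and only if $\beta\delta\ell\le4$. Here $\ell$ is the largest number of arcs in a pair of alternative route segments. For parallel links $\ell=2$, so the best constant in Proposition 12 of CMS is $2$.

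Section 2 sets up the model and proves the inequality for sums of Bernoulli variables on which our uniqueness results rest. Section 3 treats general errors on parallel links and contains the examples. Section 4 treats Logit choice on networks. Our uniqueness theorems concern rest points, and do not assert global convergence of the learning process.

## 2. Rest points of traffic games

### 2.1. The model

Consider a finite acyclic directed graph with arc set $\mathcal A$, parallel arcs being allowed, and $N\ge2$ drivers. Driver $i$ chooses a route from the nonempty set $S^i$ of all paths from her origin to her destination. Arc $a$ has travel times $c^a_1\le\dots\le c^a_N$, indexed by its load $U^a$. We let $\delta$ be the largest increment $c^a_u-c^a_{u-1}$. Route $s$ gives driver $i$ the payoff $\sum_{a\in s}(\alpha^{ia}-c^a_{U^a})$, where the constants $\alpha^{ia}$ are *user specific values*.

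On *parallel links* there are at least two routes, each consisting of one arc and available to everybody. The traffic game of CMS is this case with $\alpha=0$. User specific values are mentioned there after Corollary 16.

Driver $i$ holds perceptions $x^i\in\mathbb R^{S^i}$ and selects route $s$ with probability
$$\sigma^{is}(x^i)=\mathbb P\big(\beta_ix^{is}+\varepsilon^s\ge\beta_ix^{ir}+\varepsilon^r\text{ for all }r\in S^i\big).\tag{1}$$
Here $\beta_i>0$, and we put $\beta=\max_i\beta_i$. **Throughout, the errors $\varepsilon^s$ are i.i.d. with a positive, bounded, continuous density $f$.** Standard Gumbel errors give the Logit rule, and standard normal errors give the Probit rule.

In the learning process of CMS, the drivers choose independently according to (1) at each stage $k$. A driver who takes route $s$ and receives the payoff $R^i_k$ sets
$$x^{is}_{k+1}=(1-\gamma_k)x^{is}_k+\gamma_kR^i_k\tag{2}$$
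and keeps her other perceptions. The steps satisfy $\gamma_k\in(0,1)$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

Let $p^{ia}=\sum_{s\ni a}\sigma^{is}(x^i)$. Write $U_i^a$ for the load of $a$ without driver $i$, and $U^a_{ij}$ for the load without $i$ and $j$. The adaptive dynamics associated with (2) are
$$\dot x^{is}=\sigma^{is}(x^i)\Big[\sum_{a\in s}F^{ia}(p)-x^{is}\Big],\qquad F^{ia}(p)=\alpha^{ia}-\mathbb E\,c^a_{U^a_i+1}.\tag{3}$$
Rest points exist by Brouwer's theorem and correspond bijectively to quantal response equilibria. Each is determined by its arc probabilities $p$.

Conditioning on driver $j$ gives $\partial F^{ia}/\partial p^{ja}=-A^a_{ij}$, where
$$A^a_{ii}=0,\qquad A^a_{ij}=\mathbb E\big[c^a_{U^a_{ij}+2}-c^a_{U^a_{ij}+1}\big]\in[0,\delta]\quad(i\ne j).\tag{4}$$
We denote by $Q^a$ the quadratic form of the symmetric matrix $A^a$.

### 2.2. Stable rest points and learning

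Call a rest point *stable* if all eigenvalues of the Jacobian of (3) there have negative real part. The next fact is an instance of the attainability principle of Benaïm (1999, Section 7). Bravo (2016) applies that principle to a related process.

**Proposition 1.** *From any initial perceptions, the process (2) converges to any given stable rest point $\bar x$ with positive probability.*

**Proof.** The iterates stay in a fixed compact box. Let $V$ be a positive definite quadratic form in $x-\bar x$, and let $c>0$. Wherever the derivative of $V$ along the mean field is at most $-cV$, we have
$$\mathbb E[V(x_{k+1})\mid x_k]\le V(x_k)-c\gamma_kV(x_k)+C\gamma_k^2\tag{5}$$
for a constant $C$. If this holds at every stage, the supermartingale convergence theorem shows that $V(x_k)$ converges and $\sum\gamma_kV(x_k)<\infty$ almost surely. Hence $x_k\to\bar x$.

First let the drivers update by (2) but always play the mixed strategies $\sigma^i(\bar x^i)$. The mean field is then $\sigma^{is}(\bar x^i)(\bar x^{is}-x^{is})$, so (5) holds with $V=\|x-\bar x\|^2$, and $x_k\to\bar x$. Every finite history of moves has positive probability under the true process. Thus, for every neighborhood of $\bar x$ and all large $k$, the true $x_k$ lies in that neighborhood with positive probability.

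By stability, there are $V$ and $r>0$ such that (5) holds for the true process while $V(x_k)\le r$. Choose $k_0$ with $C\sum_{k\ge k_0}\gamma_k^2<r/4$ and $\mathbb P(V(x_{k_0})<r/4)>0$, and condition on this event. The sequence $V(x_k)+C\sum_{l\ge k}\gamma_l^2$, stopped when $V$ first exceeds $r$, is a nonnegative supermartingale. So it is stopped with probability at most $1/2$. The first paragraph, applied to the stopped process, gives $x_k\to\bar x$ almost surely on the complementary event. □

### 2.3. An identity for pairs of rest points

For $y\in\mathbb R^{\mathcal A}$, let $\rho^i(y)$ be the vector of arc probabilities of driver $i$ when $x^{is}=\sum_{a\in s}y^a$. At a rest point, $p^i=\rho^i(F^i(p))$.

For $r\ne s$, differentiating (1) gives $\partial\sigma^{is}/\partial x^{ir}=-\beta_i\kappa_{rs}$, where
$$\kappa_{rs}=\int f(z-\beta_ix^{ir})f(z-\beta_ix^{is})\prod_{l\ne r,s}\mathbb P(\varepsilon^l\le z-\beta_ix^{il})\,dz$$
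is positive and continuous in $x^i$. Let $\mathbf 1_s$ be the arc indicator vector of $s$. The Jacobian of $\rho^i$ is therefore
$$J^i(y)=\beta_i\sum_{\{r,s\}\subset S^i}\kappa_{rs}(\mathbf 1_r-\mathbf 1_s)(\mathbf 1_r-\mathbf 1_s)'.\tag{6}$$
The next lemma uses the familiar convex duality for discrete choice (see Hofbauer and Sandholm, 2002).

**Lemma 2.** *Let $p\neq\tilde p$ be the arc probabilities of two rest points, and put $h=\tilde p-p$ and $p(t)=p+th$. There are $C^1$ curves $y^i(t)$, $t\in[0,1]$, with $\rho^i(y^i(t))=p^i(t)$. Their velocities $v^i$ satisfy $h^i=J^i(y^i)v^i$ and $\sum_i\langle v^i,h^i\rangle>0$. Moreover,*
$$\int_0^1\Big[\sum_i\langle v^i,h^i\rangle+\sum_aQ^a(h^a)\Big]dt=0,\tag{7}$$
*where $h^a=(h^{ia})_i$ and $Q^a$ is evaluated at $p(t)$.*

**Proof.** Let $T$ be the span of the vectors $\mathbf 1_r-\mathbf 1_s$ with $r,s\in S^i$. By (6), $\rho^i=\nabla\varphi$ for a function $\varphi$ whose Hessian is positive definite on $T$. Also, $\rho^i(y)$ depends only on the projection of $y$ onto $T$.

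Consider $y\mapsto\varphi(y)-\langle p^i(t),y\rangle$ on $T$. For $t=0$ and $t=1$ it is minimized at the projections of $F^i(p)$ and $F^i(\tilde p)$. A strictly convex function on $T$ with a minimizer is coercive, so by convex combination our function is coercive for every $t\in[0,1]$.

At its minimizer $y^i(t)$, the vector $\rho^i(y^i(t))-p^i(t)$ lies in both $T$ and $T^\perp$, and so vanishes. The implicit function theorem gives $y^i\in C^1$ and $h^i=J^iv^i$. In particular $\langle v^i,h^i\rangle>0$ whenever $h^i\ne0$. Finally, since $h^i\in T$, (4) yields
$$\int_0^1\sum_i\langle v^i,h^i\rangle\,dt=\langle F(\tilde p)-F(p),h\rangle=-\int_0^1\sum_aQ^a(h^a)\,dt.\qquad\square$$

### 2.4. An inequality for sums of Bernoulli variables

To exclude (7) we need lower bounds for $Q^a$. Forms of this type also arise in the Shepp–Olkin problem (Hillion and Johnson, 2017). CMS represented $A^a_{ij}$ by conditioning on both drivers being present on the arc. We modify their device by conditioning on one being present and the other absent. Put
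$$w_N(p)=\min\Big\{N,\frac1{p(1-p)}\Big\}.$$

**Lemma 3.** *Let $X_1,\dots,X_N$ be independent Bernoulli variables with means $p_i=1-q_i\in(0,1)$, and let $d:\mathbb Z\to[0,\delta]$. Put $U_{ij}=\sum_{l\ne i,j}X_l$ and $Q(h)=\sum_{i\ne j}h_ih_j\,\mathbb E\,d(U_{ij})$.*

*(a) We have $Q(h)\ge-\frac\delta4\sum_i h_i^2/(p_iq_i)$. The inequality is strict if $\delta>0$ and $\sum_ih_i/q_i\ne0$.*

*(b) For $N\ge2$, we have $Q(h)\ge-2\delta\sum_iw_N(p_i)h_i^2$.*

**Proof.** Let $Q(u,v)$ be the associated symmetric bilinear form, let $U=\sum_iX_i$, and set
$$\xi=\sum_i\frac{u_iX_i}{p_i},\qquad\zeta=\sum_i\frac{v_i(1-X_i)}{q_i}.$$
We have $X_i(1-X_i)=0$, and $U-1=U_{ij}$ on the event $\{X_i=1,X_j=0\}$. Hence
$$Q(u,v)=\mathbb E[d(U-1)\,\xi\zeta].$$
Pointwise, $d(U-1)\,\xi\zeta\ge-\frac\delta4(\xi-\zeta)^2$. Computing the mean and variance of $\xi-\zeta$, we obtain
$$Q(u,v)\ge-\frac\delta4\Big[\Big(\sum_i(u_i-v_i)\Big)^2+\sum_ip_iq_i\Big(\frac{u_i}{p_i}+\frac{v_i}{q_i}\Big)^2\Big].\tag{8}$$

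Taking $u=v=h$ gives the inequality in (a). On the event $U=0$ we have $\xi=0$ and $\zeta=\sum_ih_i/q_i$, so the pointwise bound is strict there under the stated conditions.

For (b), let $E=\{i:p_iq_i<1/N\}$. For $i\in E$, put $k_i=h_i$ if $p_i>1/2$ and $k_i=-h_i$ otherwise. Put $k_i=0$ outside $E$. Apply (8) with $u=h+k$ and $v=h-k$. An index $i\in E$ contributes $4h_i^2\min\{p_i/q_i,q_i/p_i\}\le4k_i^2$ to the last sum, and $(\sum_ik_i)^2\le N\|k\|_2^2$. Thus
$$Q(h)-Q(k)=Q(u,v)\ge-\delta(N+1)\|k\|_2^2-\frac\delta4\sum_{i\notin E}\frac{h_i^2}{p_iq_i}.$$
Only pairs of opposite signs contribute negatively to $Q(k)$. As in Michou et al. (2026), this gives $Q(k)\ge-\frac\delta2\|k\|_1^2\ge-\frac\delta2N\|k\|_2^2$. Since $\frac32N+1\le2N$, (b) follows. □

## 3. Parallel links with general errors

### 3.1. A condition for uniqueness

On parallel links, (6) and $(v^r-v^s)^2\le2(v^r)^2+2(v^s)^2$ give $J^i\preceq B:=2\operatorname{diag}(J^i_{rr})$. Equivalently, $(J^i)^{1/2}B^{-1}(J^i)^{1/2}\preceq I$. Hence
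$$\langle v,h\rangle\ge\sum_r\frac{(h^r)^2}{2J^i_{rr}}\qquad\text{whenever }h=J^iv.\tag{9}$$

**Proposition 4.** *Consider at most $N$ drivers on parallel links. Suppose that $w_N(\sigma^{ir})\,\partial\sigma^{ir}/\partial x^{ir}\le\beta\eta$ everywhere, for all $i$ and $r$. If $\beta\delta<1/(4\eta)$, then the rest point is unique.*

**Proof.** Suppose there are two rest points. By (9) and Lemma 3(b), and since $w_N$ is nondecreasing in $N$, the integrand in (7) is at least
$$\Big(\frac1{2\beta\eta}-2\delta\Big)\sum_{i,r}w_N(p^{ir}(t))\,(h^{ir})^2>0.$$
This contradicts (7). □

**Remark.** In the two special cases studied by CMS, every error law has a threshold independent of $N$. Note that $J^i_{rr}\le\beta\|f\|_\infty$, and assume $2\beta\delta\|f\|_\infty<1$.

For affine costs, $Q^r(h^r)\ge-\delta\|h^r\|_2^2$, so (9) contradicts (7).

For identical drivers, any rest point satisfies
$$|x^{ir}-x^{jr}|\le\delta|p^{ir}-p^{jr}|\le2\beta\delta\|f\|_\infty\|x^i-x^j\|_\infty$$
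and is therefore symmetric. Between two symmetric rest points $Q^r(h^r)\ge0$, which again contradicts (7).

Our examples must therefore combine nonlinear costs with heterogeneous drivers.

### 3.2. Bottleneck games

Let $G$ and $g$ be the distribution function and density of $\varepsilon^2-\varepsilon^1$. The function $g$ is positive, continuous and even, and $g\le g(0)$ by the Cauchy–Schwarz inequality. With two routes, $\sigma^{i1}=G(\beta_i(x^{i1}-x^{i2}))$.

Fix $n\ge1$, $\alpha\in\mathbb R$, and an even function $e:\mathbb Z\to\{0,1\}$ with $e(j)=1$ for some $|j|<n$. The corresponding *bottleneck game* has $2n$ drivers, all with parameter $\beta$. The travel times of route 1 are
$$c_1=0,\qquad c_u=c_{u-1}+\delta\,e(u-n-1)\quad(2\le u\le2n).$$
Route 2 has the constant travel time $m=(c_n+c_{n+1})/2$. There are $n$ *regular* drivers, who give route 1 the value $\alpha$, and $n$ *occasional* drivers, who give it the value $-\alpha$. Route 2 has value $0$.

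The simplest case is $e=\mathbf 1_{\{0\}}$, where route 1 is delayed by $\delta$ once its load exceeds $n$. If deviations are rare, route 1 is usually exactly full. A regular driver then meets no delay while an occasional driver does, which discourages both from deviating. If deviations are frequent, both meet about the same delay and this incentive disappears. Either situation can sustain itself.

For $q\in(0,1)$, let $Z$ be the difference of two independent binomial variables with parameters $(n-1,q)$. Define
$$D(q)=(1-2q)\,\mathbb E\,e(Z),\qquad\Lambda(q)=G^{-1}(q)+\frac{\beta\delta}2D(q).\tag{10}$$
The function $\Lambda$ is $C^1$, with limits $-\infty$ at $0$ and $+\infty$ at $1$.

**Lemma 5.** *The profile in which regular drivers take route 1 with probability $1-q$, and occasional drivers with probability $q$, corresponds to a rest point if and only if $\Lambda(q)=-\beta\alpha$. This rest point is stable if $\Lambda'(q)>0$ and $\beta\delta g(0)<1$.*

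**Proof.** Remove one driver from each group. The remaining load on route 1 has the law of $n-1+Z$. Since $e$ is even, $c_{n+1+j}+c_{n-j}=2m$ for $|j|<n$. Since $Z$ is symmetric, we get
$$\mathbb E[c_{n+1+Z}+c_{n+Z}]=2m,\qquad\mathbb E[c_{n+1+Z}-c_{n+Z}]=\delta\,\mathbb E\,e(Z).$$
The expected time of a regular driver on route 1 is therefore
$$(1-q)\,\mathbb Ec_{n+Z}+q\,\mathbb Ec_{n+1+Z}=m-\tfrac\delta2D(q).$$
For an occasional driver it is $m+\frac\delta2D(q)$. By the symmetry of $G$, both equilibrium conditions read $q=G(-\beta\alpha-\frac{\beta\delta}2D(q))$. This proves the first assertion.

Because route 2 has a constant payoff, the Jacobian of (3) at the rest point is block triangular. The block of route 2 is diagonal with negative entries. Put $z=G^{-1}(q)$ and $P=\operatorname{diag}(p^{i1})$. The block of route 1 is $-P(I+\beta g(z)A)$, where $A$ is the matrix (4). It is similar to $-P^{1/2}(I+\beta g(z)A)P^{1/2}$, so it suffices to show that $I+\beta g(z)A$ is positive definite.

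Exchanging the two groups and complementing all route indicators preserves the law of the profile. It replaces $U_{ij}$ by $2n-2-U_{ij}$, which leaves the increment $\delta e(U_{ij}+1-n)$ unchanged. Thus, for $i\ne j$, the entry $A_{ij}$ takes one value $A_0$ within the groups and one value $A_1$ across them. The eigenvalues of $A$ are then as follows.

- On vectors with zero sum in each group, the eigenvalue is $-A_0\ge-\delta$.
- On constant vectors, it is $(n-1)A_0+nA_1\ge0$.
- On the vector equal to $1$ on one group and $-1$ on the other, it is $(n-1)A_0-nA_1$.

The first two give positive eigenvalues of $I+\beta g(z)A$. By (4), the third is the derivative in $q$ of an occasional driver's expected time, namely $\frac\delta2D'(q)$. It gives the eigenvalue $g(z)\Lambda'(q)>0$. □

At all these rest points the load of route 1 has mean $n$. Its variance is $2nq(1-q)$.

### 3.3. The threshold for two routes

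Fix the error law. Let $\tau_N$ be the supremum of all $t$ such that every two-route game with at most $N$ drivers and $\beta\delta<t$ has a unique rest point. User specific values are allowed. Recall that $\eta_N=\sup_zg(z)\,w_N(G(z))$.

**Theorem 6.** *For every $N\ge2$,*
$$\frac1{4\eta_N}\le\tau_N\le\frac{12}{\eta_N}.$$
*For each $t>12/\eta_N$, some bottleneck game with at most $N$ drivers and $\beta\delta=t$ has at least three rest points. If also $t\,g(0)<1$, two of them are stable.*

**Proof.** The lower bound is Proposition 4.

For the upper bound, take $e=\mathbf 1_{\{0\}}$. Put $\nu=q(1-q)$ and $\omega=1-\cos\theta$, with $\theta$ uniform on $[0,2\pi]$. Then $\mathbb E\omega=1$, $\mathbb E\omega^2=3/2$ and $0\le2\nu\omega\le1$. Fourier inversion gives $\mathbb P(Z=0)=\mathbb E(1-2\nu\omega)^{n-1}$. For $n\ge2$, differentiation and Bernoulli's inequality yield
$$\begin{aligned}-D'(q)&=2\,\mathbb E(1-2\nu\omega)^{n-1}+2(n-1)(1-4\nu)\,\mathbb E\big[\omega(1-2\nu\omega)^{n-2}\big]\\&\ge2-4(n-1)\nu+2(n-1)(1-4\nu)\big(1-3(n-2)\nu\big)\\&\ge2n\big(1-3(n-1)\nu\big).\end{aligned}\tag{11}$$
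The final bound also holds for $n=1$, where $D(q)=1-2q$.

Choose $z$ such that $t\,g(z)\,w>12$, where $q=G(z)$ and $w=w_N(q)$. Let $n=\lceil w/6\rceil$. If $w\le6$ then $2n=2\le N$, and otherwise $2n<w/3+2\le w\le N$. Moreover $(n-1)\nu\le w\nu/6\le1/6$, so (11) gives $-D'(q)\ge n\ge w/6$. Consequently
$$\Lambda'(q)\le\frac1{g(z)}-\frac{tw}{12}<0.$$

There are thus $q_1<q_2$ with $\Lambda(q_1)>\Lambda(q_2)$. By Sard's theorem we may choose $-\beta\alpha$ to be a regular value of $\Lambda$ strictly between these two numbers. It is attained in each of the intervals $(0,q_1)$, $(q_1,q_2)$ and $(q_2,1)$. At the leftmost solution in each of the two outer intervals we have $\Lambda'>0$. Lemma 5 completes the proof. □

**Corollary 7.** *For two routes, $\inf_N\tau_N>0$ if and only if the hazard rate $g/(1-G)$ is bounded.*

**Proof.** The numbers $\eta_N$ increase to $\sup_z g/(G(1-G))$. By symmetry, this supremum lies between $\sup_zg/(1-G)$ and twice that value. □

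When the hazard rate tends to infinity, no amount of noise bounds even the number of stable rest points.

**Theorem 8.** *Suppose that $g(z)/(1-G(z))\to\infty$ as $z\to\infty$. For every $t\in(0,1/g(0))$ and every $k\ge1$, some bottleneck game with $\beta\delta=t$ has at least $k$ stable rest points.*

**Proof.** Let $Z_\lambda$ be the difference of two independent Poisson variables of mean $\lambda$. Since $|Z_\lambda|\to\infty$ in probability as $\lambda\to\infty$, we can inductively choose $0<\lambda_1<\dots<\lambda_{2k}$ and integers $0=r_0<r_1<\dots<r_{2k}$ such that
$$\mathbb P(r_{j-1}\le|Z_{\lambda_j}|<r_j)>3/4\qquad(1\le j\le2k).$$
Set $e(u)=1$ if $r_{j-1}\le|u|<r_j$ for some even $j$, and $e(u)=0$ otherwise.

Let $q_j=\lambda_j/n$. As $n\to\infty$, Poisson approximation gives $D(q_j)\to\mathbb E\,e(Z_{\lambda_j})$. This limit exceeds $3/4$ for even $j$ and is below $1/4$ for odd $j$. On the other hand, $(\ln G)'=g/G$ tends to infinity at $-\infty$, so
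$$G^{-1}(q_{2k})-G^{-1}(q_1)\le\frac{\ln(\lambda_{2k}/\lambda_1)}{\inf\{g(z)/G(z):G(z)\le q_{2k}\}}\longrightarrow0.$$
For large $n$ we therefore have $\max_{j\text{ odd}}\Lambda(q_j)<\min_{j\text{ even}}\Lambda(q_j)$.

Choose a regular value $-\beta\alpha$ of $\Lambda$ between these two numbers. Each of the $k$ intervals $(q_{2j-1},q_{2j})$ contains a solution of $\Lambda=-\beta\alpha$ with $\Lambda'>0$, and Lemma 5 applies. □

The ratios $\lambda_{j+1}/\lambda_j$ can be taken arbitrarily large. The load variances of these rest points can therefore differ by arbitrarily large factors.

### 3.4. The Probit case

For normal errors the lower bound extends to any number of routes. Extra routes also let us remove the user specific values, so that the examples have exactly the payoffs of a CMS traffic game.

**Theorem 9.** *There are absolute constants $c,C>0$ such that the following hold for Probit choice on parallel links.*

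*(a) A game with at most $N$ drivers, any number of routes, and $\beta\delta<c/\sqrt{\ln N}$ has a unique rest point.*

*(b) If $C/\sqrt{\ln N}<t\le1$, some game with at most $N$ drivers and $\beta\delta=t$ has at least two stable rest points.*

*(c) For every $t\in(0,1]$ and $k\ge1$, some game with $\beta\delta=t$ has at least $k$ stable rest points.*

*The games in (b) and (c) can be chosen in either of two forms:*

*(i) two routes, equal parameters $\beta_i$, and user specific values;*

*(ii) sufficiently many routes, no user specific values, and at most two different parameters $\beta_i$, whose ratio is as close to $1$ as desired.*

**Proof.** Let $\Phi$ be the standard normal distribution function and put $\mathcal I=\Phi'\circ\Phi^{-1}$. This function is symmetric about $1/2$, and it is concave because $\mathcal I''=-1/\mathcal I$. The normal tail estimate gives $\mathcal I(p)\sim p\sqrt{2\ln(1/p)}$ as $p\to0$. Hence $m_N:=N\mathcal I(1/N)$ lies between two positive multiples of $\sqrt{\ln N}$ for all $N\ge2$.

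On $(0,1/2]$, the function $\mathcal I(p)$ increases, $\mathcal I(p)/p$ decreases, and $w_N(p)\le\min\{N,2/p\}$. Also $w_N(1/N)=N$. Therefore
$$m_N\le\sup_p\mathcal I(p)\,w_N(p)\le2m_N.\tag{12}$$

For (a), write $\sigma^{ir}=\mathbb E\,\Phi(\beta_ix^{ir}-W)$ with $W=\max_{s\ne r}(\beta_ix^{is}+\varepsilon^s)$. Jensen's inequality gives
$$\frac{\partial\sigma^{ir}}{\partial x^{ir}}=\beta_i\,\mathbb E\,\mathcal I\big(\Phi(\beta_ix^{ir}-W)\big)\le\beta\,\mathcal I(\sigma^{ir}).$$
So Proposition 4 applies with $\eta=2m_N$.

Next consider two routes with centered normal errors of variance $1$ or $1/2$. We have $g=\mathcal I(G)/\sqrt2$ in the first case. In the second, $G=\Phi$ and $g=\mathcal I(G)$. In both cases $g(0)<1$, the hazard rate tends to infinity, and $\eta_N\ge m_N/\sqrt2$ by (12). Theorems 6 and 8 then give bottleneck games as required in (b) and (c). Variance $1$ yields form (i).

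For form (ii), start from the bottleneck game with variance $1/2$. Let $\alpha^i=\pm\alpha$ be its user specific values and put $y^i=x^{i1}-\alpha^i$. On the invariant set where all $x^{i2}=-m$, its dynamics are
$$\dot y^i=p^i\big[-\mathbb E\,c_{U_i+1}-y^i\big],\qquad p^i=\Phi\big(\beta(y^i+m+\alpha^i)\big).\tag{13}$$

Now define a game with standard normal errors and no user specific values. Keep route 1, and replace route 2 by $M$ routes with constant travel time $K$. For large $M$, set
$$b_M=\sqrt{2\ln M},\qquad K=\frac{b_M}\beta+m+|\alpha|,\qquad\beta_i=\beta\Big(1-\frac{|\alpha|-\alpha^i}K\Big).$$
Then $\max_i\beta_i=\beta$ and $\beta_iK=b_M+\beta(m+\alpha^i)$, while $\beta_i\to\beta$ as $M\to\infty$.

Consider the invariant set where all perceptions of the constant routes equal $-K$. There the perceptions $y^i$ of route 1 obey the differential equation in (13), with
$$p^i=\mathbb E\,\Phi\big(\beta_iy^i+\beta(m+\alpha^i)+b_M-W_M\big),$$
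where $W_M$ is the maximum of $M$ independent standard normal variables. It is classical that $W_M-b_M\to0$ in probability. Since $\Phi$ and $\Phi'$ are bounded and uniformly continuous, the new vector field converges to (13) in $C^1$ on compact sets.

Each of the required stable rest points of (13) is nondegenerate, so it persists and remains stable for large $M$. The full Jacobian is block triangular, and its remaining eigenvalues are the numbers $-\sigma^{ir}<0$ of the constant routes. These rest points are thus stable for (3). □

By Proposition 1, the learning process in these games converges to each of the stable rest points with positive probability, whatever the initial perceptions. Form (ii) should be compared with the Remark in Section 3.1: the uniqueness enjoyed by identical Probit drivers at small $\beta\delta$ does not extend, uniformly over games, to drivers who are nearly identical.

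## 4. Logit choice on acyclic networks

### 4.1. Alternative segments

We return to a general acyclic network and assume Logit choice. Fix numbers $\delta^a\ge0$, which will bound the increments on each arc.

Borrowing a notion from Bar-Gera (2010), we define a *pair of alternative segments* for driver $i$ to be two distinct subpaths of routes in $S^i$ that have the same endpoints and no other common node. Its weight is the sum of $\delta^a$ over the arcs of both segments. Let $L_i$ be the largest such weight, or $0$ if there is no pair. This number depends on $i$ only through her origin and destination.

The next lemma bounds an eigenvalue through row sums of correlations, as is done in the theory of spectral independence (Anari et al., 2020; Alimohammadi et al., 2021). The row sums are controlled by path switching, in the spirit of Gessel and Viennot (1985).

**Lemma 10.** *Let $p=\rho^i(y)$ and $h=J^i(y)v$. Then*
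$$\sum_{a:\,0<p^a<1}\frac{\delta^a(h^a)^2}{p^a(1-p^a)}\le\beta_iL_i\,\langle v,h\rangle.$$

**Proof.** Route $s$ has probability proportional to $\prod_{a\in s}e^{\beta_iy^a}$, and $J^i=\beta_i\Gamma$, where $\Gamma$ is the covariance matrix of $\mathbf 1_s$. Discard the arcs with $p^a\in\{0,1\}$, whose rows and columns vanish. Draw two routes $r,s$ independently and put $Y=\mathbf 1_r-\mathbf 1_s$. Then $\Gamma_{ab}=\frac12\mathbb E[Y^aY^b]$.

By acyclicity, $r$ and $s$ visit their common nodes in the same order. These nodes cut them into pieces, each of which is either a common arc or a pair of alternative segments. On the event $Y^a\ne0$, exchange the two segments of the piece containing $a$. This involution preserves the probability of $(r,s)$ and the pieces. It reverses the sign of $Y^a$, and it leaves $Y^b$ unchanged when $b$ is outside that piece.

Hence only outcomes in which $a$ and $b$ lie in the same pair of segments contribute to $\Gamma_{ab}$. It follows that
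$$\sum_b\delta^b|\Gamma_{ab}|\le\tfrac12L_i\,\mathbb P(Y^a\ne0)=L_i\,p^a(1-p^a).$$

Put $B=\operatorname{diag}(p^a(1-p^a))$ and $\Delta=\operatorname{diag}(\delta^a)$. The matrix $B^{-1}\Gamma\Delta$ has absolute row sums at most $L_i$. It has the same nonzero eigenvalues as $\Gamma^{1/2}\Delta B^{-1}\Gamma^{1/2}$, so the latter is at most $L_iI$. Evaluating this quadratic form at $\beta_i\Gamma^{1/2}v$ gives the result. □

### 4.2. The exact threshold

**Theorem 11.** *Consider Logit choice on an acyclic network.*

*(a) Suppose that the increments on each arc $a$ lie in $[0,\delta^a]$, and that $\beta_iL_i\le4$ for every driver. Then the rest point is unique, for any number of drivers and any user specific values.*

*(b) Suppose that some origin and destination admit a pair of alternative segments of weight $L$, and that $\beta L>4$. Take any number $N\ge2$ of drivers with this origin and destination, parameter $\beta$, and no user specific values. Then there are nonnegative affine costs with slopes $\delta^a$ for which the rest point is not unique.*

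**Proof.** (a) Suppose there are two rest points, and use the notation of Lemma 2. A driver with $p^{ia}(t)\in\{0,1\}$ has $a$ on all or none of her routes. She has $h^{ia}=0$ and only shifts the load of $a$ by a constant. We apply Lemma 3(a) on each arc to the remaining drivers, and then Lemma 10 to each driver. The integrand in (7) is at least
$$\sum_i\Big(1-\frac{\beta_iL_i}4\Big)\langle v^i,h^i\rangle\ge0.$$

If $\delta^ah^a=0$ for all $a$, then all the terms $Q^a(h^a)$ vanish and the integrand is positive. Otherwise take $a$ with $\delta^a>0$ and $h^a\ne0$. The sum of $h^{ia}/(1-p^{ia}(t))$ over the remaining drivers has positive derivative in $t$, so it vanishes at most once. By the strict form of Lemma 3(a), the integrand is positive at every other $t$. Both cases contradict (7).

(b) Extend the two segments, by a common initial path and a common final path, to routes $r$ and $s$. No other route is contained in $r\cup s$. Put $m^a=0$ on $r\cup s$ and $m^a=K$ elsewhere. Let $\bar\pi$ be the Logit distribution for the arc times $m^a$, and let $\bar p$ be its arc probabilities. Then $\bar\pi^r=\bar\pi^s\to1/2$ as $K\to\infty$. Define
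$$c^a_u=m^a+\delta^a\big(u-1-(N-1)\bar p^a\big)+\lambda(\operatorname{head}a)-\lambda(\operatorname{tail}a),$$
where $\lambda$ increases along a topological order fast enough to make all costs nonnegative. The terms in $\lambda$ add the same amount to every route. So the profile in which everybody plays $\bar\pi$ corresponds to a rest point.

Following CMS, consider the perturbed potential on mixed strategy profiles,
$$\Psi(\pi)=-\mathbb E\sum_a\sum_{u=1}^{U^a}c^a_u-\sum_i\frac1{\beta_i}\sum_{l\in S^i}\pi^{il}(\ln\pi^{il}-1).\tag{14}$$
Its maximizers are interior, and their first order conditions are the Logit equilibrium equations. Hence they correspond to rest points.

Starting from the symmetric profile, move probability from $r$ to $s$ for driver 1, and the same amount from $s$ to $r$ for driver 2. The second derivative of $\Psi$ in this direction is
$$2L-\frac2\beta\Big(\frac1{\bar\pi^r}+\frac1{\bar\pi^s}\Big).$$
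It tends to $2L-8/\beta>0$ as $K\to\infty$. For large $K$ the symmetric profile is therefore not a maximizer, and there is a second rest point. □

With a common bound $\delta$ on the increments, the threshold is $\beta\delta=4/\ell$, where $\ell$ is the largest number of arcs in a pair of alternative segments. For example, it equals $1$ on the Wheatstone network. It equals $2$ on any series of bundles of parallel links, however long the routes are.

On parallel links, the concavity estimate that CMS obtained for affine costs also holds for all costs.

**Corollary 12.** *For Logit choice on parallel links, the rest point is unique whenever $\beta\delta\le2$. The constant $2$ is optimal for each number of drivers and each number of routes, both at least two. If $\beta\delta<2$, the function (14) is strongly concave with parameter $2/\beta-\delta$.*

**Proof.** The first two assertions are Theorem 11 with $L_i=2\delta$.

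For the third, let $\sum_rh^{ir}=0$ for every $i$. The vector $v^{ir}=h^{ir}/(\beta_i\pi^{ir})$ satisfies $J^iv^i=h^i$, and $J^i_{rr}=\beta_i\pi^{ir}(1-\pi^{ir})$. By (9) and Lemma 3(a),
$$\begin{aligned}-h'\nabla^2\Psi(\pi)h&=\sum_i\langle v^i,h^i\rangle+\sum_rQ^r(h^r)\\&\ge\Big(\frac1{2\beta}-\frac\delta4\Big)\sum_{i,r}\frac{(h^{ir})^2}{\pi^{ir}(1-\pi^{ir})}\ge\Big(\frac2\beta-\delta\Big)\|h\|_2^2.\qquad\square\end{aligned}$$

Several questions remain. We have not optimized the constants in Theorems 6 and 9, and we do not know whether $\tau_N\sqrt{\ln N}$ has a limit under Probit choice. Our Probit examples without user specific values use many routes, and we do not know whether a bounded number would suffice. Finally, the switching argument of Lemma 10 relies on acyclicity, so it does not determine the Logit threshold for simple paths in networks with directed cycles.
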